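# Feedback Controllers from Occupation Measure Relaxations that Reach the Target Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Vasudevan, Tobenkin and Tedrake gave a sequence of semidefinite programs (SDPs) that approximate from outside the largest finite-time backward reachable set (BRS) of a polynomial control-affine system with bounded inputs. They proved convergence without a rate, and only weak subsequential convergence of the associated controllers. From the $k$-th relaxation, with slightly altered data, we construct a feedback that respects all constraints and reaches the target *exactly* from the whole largest BRS, apart from a set of volume $O(k^{-\alpha})$. We also prove that the unaltered outer approximations converge in volume at rate $O(k^{-\alpha})$. The target may be any compact basic semialgebraic set, including a point, and no controllability is assumed. Besides the usual ball constraints, we require the bounding set to be *noncritical*. This holds whenever the state constraints are inactive, and it always holds after almost every shift of those constraints. The exponent $\alpha>0$ depends on the data and is not explicit.

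## I. Introduction

A feedback motion planner chains controllers together, and the chain is valid only if each controller delivers the state to the set where the next one applies [18]. A synthesis method for this purpose should therefore guarantee a large set of states from which the closed loop really arrives.

Building on Henrion and Korda [2], Majumdar et al. [1] treated the maximization of this set by convex optimization over occupation measures. Their outer approximations converge in volume [1, Theorems 6 and 7]. Their controllers converge weakly along a subsequence [1, Theorem 8], which gives no information about closed-loop trajectories. They left open the set-wise convergence of the closed-loop BRS, and the need for a stronger result is noted again in [3].

For the saturated polynomial controllers of [1], set-wise convergence fails in general. A Lipschitz feedback has a locally bi-Lipschitz flow, so its BRS has volume zero whenever the target does. This is the case in two of the five examples of [1].

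### A. Our Contributions

We obtain set-wise convergence by extracting the controller differently. There are three results.

1. Section II proves that approximate arrival can almost always be made exact. Of the states that can be steered to within $\delta$ of the target, all but volume $\delta^\beta$ can be steered onto it, if the state constraints are relaxed by $\delta^\beta$ (Theorem 1).
2. Section III bounds the error of the unaltered outer approximations of [1] (Theorem 2).
3. Section III also constructs controllers with unique closed-loop solutions and no tolerance in any constraint, and bounds the volume that they miss (Theorem 3).

For a noncritical bounding set, both errors are $O(k^{-\alpha})$ (Corollary 1).

### B. Relationship to Earlier Techniques

The closest closed-loop result we know is that of Korda, Henrion and Jones [4]. It gives asymptotically optimal rational controllers for discounted costs, under the assumption that Lipschitz controllers approach the optimum. The analogous assumption is false for a point target. The rates in [5], [6] concern optimal control problems with regular value functions, or volumes of explicitly given semialgebraic sets. Here the value function is the indicator of an unknown set, which need not be semialgebraic. Perimeter estimates for reachable sets [7] rest on interior sphere properties, which we do not assume. Sussmann [23] proved the existence of exact piecewise analytic feedback for controllable analytic systems, without a prescribed horizon.

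Several of our tools are borrowed.

- The lifting to a nilpotent group and the control balls come from [8], [9]. The use of finitely generated modules follows [10].
- That holes at every scale force a power decay of volume is the principle of porosity [12].
- Lemma 3 is a version of the nonsingular controls of Sontag [13] and Coron [14].
- The terminal law is a weighted form of minimum-energy guidance [17].
- Writing a controller as a ratio of densities goes back to [15]. We obtain the densities by Hausdorff's Bernstein inversion of moments, followed by mollification as in [16, Chapter 8].

## II. Problem Formulation

This section states the problem and develops the geometry that converts approximate arrival into exact arrival.

### A. Notation

Lebesgue measure is $\lambda$, and $\exp(Z)$ is the time-one flow of a vector field $Z$. The letter $C$ denotes constants that depend only on the problem data.

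We call a set *definable* if it is globally subanalytic. This class contains the semialgebraic sets and the graphs of analytic maps restricted to compact boxes. It is closed under Boolean operations and projections. We use two standard facts [19], [20].

- **(F1)** A positive definable function of $\delta\in(0,\delta_0)$ exceeds $\delta^M$ for some $M$ and all small $\delta$. If it tends to zero with $\delta$, it is at most $\delta^\beta$ for some $\beta>0$ and all small $\delta$.
- **(F2)** The $\delta$-neighborhood of a bounded definable null set has volume $O(\delta)$.

### B. Problem Statement

Let $f$ and $g$ be polynomial, and consider
$$\dot x=f(t,x)+g(t,x)u,\qquad u\in U=[-1,1]^m,\quad t\in[0,T].\tag{1}$$
The bounding set is $X=\{x: h_{X_i}(x)\ge0\ \forall i\}$ and the target is $X_T=\{x:h_{T_i}(x)\ge0\ \forall i\}\neq\emptyset$. Both are given by finite lists of polynomials. The following assumption is in force throughout.

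**Assumption 1.** Each list contains a constraint of the form $\text{const}-|x|^2\ge0$.

For $|c|\le1$, put $X^c=\{x:h_{X_i}(x)+c\ge0\ \forall i\}$. Fix a ball $\Omega=\{|x|\le R\}$ containing the unit neighborhood of $X^1\cup X_T$, with $R^2$ exceeding both constants of Assumption 1 by at least one.

A trajectory is *admissible* if it stays in $X$ and has $x(T)\in X_T$. As in [2], the largest BRS $\mathcal X^*$ is the set of initial states of admissible trajectories. It contains the BRS $\mathcal X(u)$ of every feedback $u$. Since (1) is control-affine and $U$ is convex, the trajectories lying in a compact set form a compact family under uniform convergence.

Let $V(c)$ be the volume of the largest BRS when $X$ is replaced by $X^c$ and *the target is unchanged*. Thus $V(0)=\lambda(\mathcal X^*)$. We call $X$ **noncritical** if $|V(c)-V(0)|=O(|c|^\beta)$ as $c\to0$, for some $\beta>0$.

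**Remark 1.** Suppose that every $h_{X_i}$ is positive along every admissible trajectory. By compactness, the admissible trajectories for $X^c$ and $X$ then coincide for small $|c|$, so $X$ is noncritical. In general $V$ is monotone, hence differentiable almost everywhere. So for every system and target, $X^c$ is noncritical for almost every $c\in(-1,1)$.

### C. Merging Trajectories

On the space of points $\xi=(t,x)$, let $Y_0=\partial_t+f$, and let $Y_1,\dots,Y_m$ be the columns of $g$. The ring $\mathbb R[t,x]$ is Noetherian. Hence, for some $s$, the module generated by all iterated brackets of these fields is generated by those of length at most $s$.

Choose a homogeneous basis of the components of degree at most $s$ of the free Lie algebra on $m+1$ generators, beginning with the generators. Let $Z_0,\dots,Z_r$ be the corresponding vector fields and $\ell_i$ their degrees. Only $Z_0=Y_0$ has a time component. Put
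$$\mathcal D(\xi)=\operatorname{span}\{Z_i(\xi):i\ge1\},\qquad Z_i^\tau=\tau^{\ell_i}Z_i .$$
Then
$$[Z_i^\tau,Z_j^\tau]=\sum_{\nu\ge1}\tau^{\ell_i+\ell_j-\ell_\nu}\gamma_{ij}^\nu Z_\nu^\tau\tag{2}$$
with polynomials $\gamma_{ij}^\nu$. For $\ell_i+\ell_j\le s$ we take the structure constants of the free Lie algebra. At $\tau=0$, the coefficients in (2) therefore become the structure constants of the free nilpotent Lie algebra of step $s$.

Consider a path $\xi'=\sum_i b_i Z_i^\tau(\xi)$, where the $b_i$ are bounded functions of the path parameter, and a variation $\delta b$ of these functions. Substituting (2) shows that $\sum_\nu\zeta_\nu Z_\nu^\tau(\xi)$ solves the variational equation whenever
$$\zeta_\nu'=\delta b_\nu-\sum_{i,j}b_i\zeta_j\,\tau^{\ell_i+\ell_j-\ell_\nu}\gamma^\nu_{ij}(\xi),\tag{3}$$
where $\gamma^0_{ij}=0$. In particular, linearized flows map $\mathcal D$ onto $\mathcal D$.

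For $a\in\mathbb R^{r+1}$, define $\Phi(a)=\exp(\sum_i a_iZ_i^\tau)\xi$. In the coordinates $a$, the system is accessible uniformly in $\xi$ and $\tau$, whatever the dimension of $\mathcal D$.

**Lemma 1.** *There are $A\ge1$, $r_0>0$ and $v^0,\dots,v^r\in U$ such that the following hold for all $\xi\in[0,T]\times\Omega$ and all sufficiently small $\tau$.*

*(a) On $\{|a|\le2A\}$ there is a uniformly bounded frame $\tilde Z_0,\dots,\tilde Z_r$ with $D\Phi\,\tilde Z_i=Z_i^\tau\circ\Phi$. The $a_0$-component of $\tilde Z_i$ is $1$ for $i=0$ and $0$ otherwise. Thus a path of the fields $Z_i^\tau$ lifts to the path of the $\tilde Z_i$ with the same coefficients.*

*(b) A path from $\xi$ of duration at most $2$, with $|b_i|\le1$, lifts from $0$ to a path in $\{|a|\le A\}$. From its endpoint $\bar a$, follow the fields $-\tilde Z_0-\sum_jv^i_j\tilde Z_j$, $i=0,\dots,r$, for positive times $\theta_i$ that sum to $1$. These paths also stay in $\{|a|\le A\}$. Their endpoint map takes an open subset of the simplex of times diffeomorphically onto a ball of radius $r_0$ in the hyperplane $\{a_0=\bar a_0-1\}$.*

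*Proof.* Apply (3) with $b\equiv a$ and $\zeta(0)=0$. It gives
$$\partial_{a_j}\Phi=\sum_\nu W_{\nu j}\,Z_\nu^\tau\circ\Phi,$$
where $W$ is analytic in $(a,\xi,\tau)$, including at $\tau=0$, and has zeroth row $(1,0,\dots,0)$.

At $\tau=0$ we have $W=(1-e^{-\operatorname{ad}a})/\operatorname{ad}a$. This matrix is unipotent, and the columns of its inverse are the left-invariant fields of the free nilpotent group in exponential coordinates. Let the $\tilde Z_i$ be the columns of $W^{-1}$. On any fixed ball they converge to the left-invariant fields as $\tau\to0$, with all derivatives and uniformly in $\xi$. This proves (a) for any fixed $A$.

In the group, the fields $-\tilde Z_0-\sum_j v_j\tilde Z_j$, $v\in U$, are bracket generating. By Krener's theorem [11], some composition of $r+1$ of their flows from the identity has invertible differential with respect to the times, at some positive times. By a dilation we may assume that these times sum to $1$. The endpoint has $a_0=-\sum\theta_i$, so the restriction to the simplex is a local diffeomorphism into $\{a_0=-1\}$.

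Left translation gives the same conclusion from $\bar a$, uniformly for $\bar a$ in a compact set. Choose $A$ so that in the group all the paths in (b) stay in $\{|a|\le A-1\}$. For small $\tau$, (b) follows from the convergence of the fields and the inverse function theorem. ∎

Let $\mathcal B(x,\tau)$ be the set of endpoints of the paths
$$y'=\sum_{i\ge1}b_i(\theta)Z_i^\tau(0,y),\qquad y(0)=x,\quad |b_i|\le1,\quad\theta\in[0,1].$$
For a set $S$, put $S_\tau=\bigcup_{x\in S}\mathcal B(x,\tau)$. Reversing paths shows that the relation $y\in\mathcal B(x,\tau)$ is symmetric. Concatenating two paths, with durations in the ratio $\tau:\tau'$, gives $(S_\tau)_{\tau'}\subset S_{\tau+\tau'}$.

**Lemma 2.** *There is $\beta_0>0$ with the following property. Let $\mathcal T$ be a compact family of trajectories in $X^1$, with set of initial states $I$. For small $\eta$, all points of $I_\eta$ outside a set of volume $C\eta^{\beta_0}$ can be steered to join a member of $\mathcal T$ by time $\sqrt\eta$. The constants do not depend on $\mathcal T$.*

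*Proof.* Let $S\subset I_\eta$ be the set of points that cannot be so steered. It is a difference of compact sets, so it and the sets $S_\tau$ below are $\sigma$-compact.

Choose a finite $r_0/2$-net $\mathcal A$ of $\{a_0=0,\ |a|\le A\}$ that contains $0$. Let $2\eta\le\tau\le\sqrt\eta$, and put $\Psi_a=\exp(\sum_{i\ge1}a_iZ_i^\tau(0,\cdot))$. We claim that, for a small constant $\kappa\le1/2$, the sets
$$\Psi_a^{-1}(S_{\kappa\tau}),\qquad a\in\mathcal A,\tag{4}$$
have no common point.

Suppose that $x$ lies in all of them. Taking $a=0$ gives $x\in I_\tau$, so $\bar x(0)\in\mathcal B(x,\tau)$ for some $\bar x\in\mathcal T$. Apply Lemma 1(b) at $\xi=(0,x)$ to the path that goes to $(0,\bar x(0))$ and then along $\bar x$ to $(\tau,\bar x(\tau))$. Here $\bar a_0=1$. The subsequent paths in Lemma 1(b) project to trajectories of (1) run backward to time $0$. Hence $\Phi$ maps a ball of radius $r_0$ in $\{a_0=0\}$ to states that can join $\bar x$ at time $\tau$.

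Take $a\in\mathcal A$ within $r_0/2$ of the center of this ball. The paths defining $\mathcal B(\Psi_ax,\kappa\tau)$ lift from $a$ to paths of length at most $C\kappa$ in $\{a_0=0\}$. For small $\kappa$ they stay in the ball. So $\mathcal B(\Psi_ax,\kappa\tau)$ misses $S$, and by symmetry $\Psi_ax\notin S_{\kappa\tau}$. This contradiction proves the claim.

Each set in (4) lies in $S_{(A+1)\tau}$, and each $\Psi_a$ has Jacobian $1+O(\tau)$. Summing the volumes gives
$$(1-C\tau)\,|\mathcal A|\,\lambda(S_{\kappa\tau})\le(|\mathcal A|-1)\,\lambda(S_{(A+1)\tau}).$$
For small $\eta$, reducing the radius by the factor $\kappa/(A+1)$ therefore multiplies the volume by at most $1-1/(2|\mathcal A|)$. The number of such steps available in $2\eta\le\tau\le\sqrt\eta$ is of order $\log(1/\eta)$. Hence $\lambda(S)\le C\eta^{\beta_0}$. ∎

### D. From Approximate to Exact Arrival

We first choose a reference control for the end of the motion. For a control $u$, follow the trajectory that ends at $y$ at time $T$. Let $\Gamma_u(t,y)$ be the matrix $g(t,x(t))$ transported to time $T$ by the linearized flow. By (3), its columns lie in $\mathcal D_y:=\mathcal D(T,y)$.

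If $u$ is a polynomial in $t$, then $\Gamma_u$ is analytic. The columns of $\partial_t^j\Gamma_u(T,y)$ are then $\operatorname{ad}_{Y}^jY_i(T,y)$, $1\le i\le m$, where $Y=Y_0+\sum u_iY_i$. They are polynomials in $y$ and in the derivatives of $u$ at $T$ of order less than $j$.

**Lemma 3.** *There are a polynomial $u^\circ(t)$ with $u^\circ(T)=0$ and an integer $l\ge1$ such that, for every $y\in X_T$, the columns of $\partial_t^j\Gamma_{u^\circ}(T,y)$, $j<l$, span $\mathcal D_y$.*

*Proof.* Fix $y$ and apply Lemma 1(b) at $\xi=(T,y)$ with $\bar a=0$. It gives a piecewise constant control $u$ on $[T-\tau,T]$ for which the derivatives of $x(T-\tau)$ with respect to the switching times span $\mathcal D$. Each such derivative is a transported vector $\pm g\,(v^i-v^{i-1})$. So finitely many values of $\Gamma_u(\cdot,y)$ span $\mathcal D_y$.

This property survives small $L^1$ perturbations of $u$, and polynomials with any prescribed finite jet at $T$ are dense in $L^1$. For a polynomial control, the values of $\Gamma_u(\cdot,y)$ and its Taylor coefficients at $T$ have the same span. Thus every finite jet has an extension that works at $y$, for some $l$. Success is guaranteed by the nonvanishing of a minor, which is a nonzero polynomial in the added derivatives. Hence one extension works at any finite set of points.

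Start with $l=1$ and $u(T)=0$. The points of $X_T$ at which the current jet and $l$ fail form a semialgebraic set. Partition it into finitely many connected semialgebraic analytic manifolds on which $\dim\mathcal D_y$ is constant. Extend the jet and increase $l$ so as to succeed at one point of each. The new failure set meets each manifold in a proper analytic subset, so its dimension is smaller. After at most $n+1$ steps it is empty. ∎

Write $\Gamma=\Gamma_{u^\circ}$. Partition $X_T$ into finitely many semialgebraic sets $\Sigma$, each with a polynomial map $H:\mathbb R^n\to\mathbb R^e$, $0\le e\le n$, such that:

- $\Sigma$ is relatively open in $H^{-1}(0)$, and $DH$ has rank $e$ on $\Sigma$;
- the equality $T_y\Sigma+\mathcal D_y=\mathbb R^n$ holds at all points of $\Sigma$, or at none.

Such a partition exists by induction on dimension. Off a subset of smaller dimension, each top-dimensional component of the Zariski closure is cut out by polynomials with independent differentials [21, §3.3]. Within it, take the relative interiors of the parts of the set where the equality holds and where it fails. What remains has smaller dimension.

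Call $\Sigma$ *transversal* if the equality holds on it. By Lemma 3, the matrix
$$\mathcal K(y)=\sum_{j<l}\big(DH(y)\,\partial_t^j\Gamma(T,y)\big)\big(DH(y)\,\partial_t^j\Gamma(T,y)\big)^{\top}$$
is then positive definite on $\Sigma$. Define
$$\Sigma_\delta=\{y\in\Sigma:\ \mathcal K(y)\succeq\delta\,\mathrm{Id},\ \operatorname{dist}(y,H^{-1}(0)\setminus\Sigma)\ge\delta\}.$$
These sets are compact, and their relative interiors exhaust $\Sigma$ as $\delta\downarrow0$. Let $E_\delta\subset X_T$ be the union of the $\Sigma_\delta$ over all transversal $\Sigma$.

**Theorem 1.** *There is $\beta>0$ such that the following holds for all small $\delta$ and all $|c|\le1/2$. Consider the initial states of trajectories that stay in $X^c$ and end within distance $\delta$ of $X_T$. Outside a set of volume $\delta^\beta$, each of them has a trajectory that stays in $X^{c+\delta^\beta}$, uses the control $u^\circ$ on $[T-\delta,T]$, and ends in $E_\delta$.*

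*Proof. Step 1: the nontransversal part.* Let $X_T'$ be the union of the nontransversal sets $\Sigma$. Let $N$ be the set of initial states of trajectories in $\Omega$ that end in $X_T'$.

Fix a small $\tau=T/J$ with $J$ an integer, and lift such a trajectory backward on each of the $J$ subintervals by Lemma 1. This gives
$$(0,x(0))=\Theta(a^1,\dots,a^J,y):=\exp\Big(\sum_i a_i^1Z_i^\tau\Big)\cdots\exp\Big(\sum_i a_i^JZ_i^\tau\Big)(T,y),$$
with $y=x(T)$, $|a^j|\le A$ and $a_0^j=-1$. The parameters of this form for which $y$ and all intermediate states lie in $\Omega$ make up a compact definable set, near which $\Theta$ is analytic.

Restrict $y$ to a nontransversal $\Sigma$, and keep $a_0^j=-1$ fixed. By (3), the range of $D\Theta$ lies in $D_y\Theta(T_y\Sigma+\mathcal D_y)$, which has dimension less than $n$. By Sard's theorem, $N$ lies in a bounded definable null set.

By Gronwall's inequality, a trajectory in $X^c$ that ends within $2\epsilon$ of $X_T'$ starts within $C\epsilon$ of $N$. By (F2), these initial states have volume at most $C\epsilon$. We discard them.

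*Step 2: the transversal part.* The set $K_\epsilon=\{y\in X_T:\operatorname{dist}(y,X_T')\ge\epsilon\}$ is compact. Each $y\in K_\epsilon$ lies in a transversal $\Sigma$, so the map
$$(a,y')\mapsto\exp\Big(\sum_{i\ge1}a_iZ_i(T,\cdot)\Big)y',\qquad y'\in\Sigma,\tag{5}$$
is a submersion at $(0,y)$. For small $\delta$, the image of $\{|a|\le\epsilon\}\times E_\delta$ under (5) therefore contains the closed $\delta$-neighborhood of $K_\epsilon$.

This inclusion is a definable condition on $(\epsilon,\delta)$, and it persists as $\delta$ decreases. By (F1), it holds with $\delta=\epsilon^M$ for some $M\ge1$ and all small $\epsilon$. We relate $\epsilon$ and $\delta$ in this way from now on.

*Step 3: moving the error to time zero.* Let $x$ be a trajectory as in the statement, with control $u$, whose initial state was not discarded. Then $x(T)$ is within $\delta$ of $K_\epsilon$. So it is the image under (5) of some $(a,y)$ with $|a|\le\epsilon$ and $y\in E_\delta$.

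For $\theta\in[0,1]$, let $x_\theta$ be the trajectory that ends at the image of $((1-\theta)a,y)$ and uses the control
$$u+\theta(u^\circ-u)\mathbf 1_{[T-\delta,T]}.$$
It stays within $C\epsilon$ of $x$. Equation (3), with $\tau=1$ and $\zeta(T)=-a$, gives
$$\partial_\theta x_\theta(0)=\sum_{i\ge1}\zeta_i\,Z_i(0,x_\theta(0)),\qquad|\zeta_i|\le C\epsilon .$$
Hence $x(0)\in\mathcal B(x_1(0),\eta)$ with $\eta=(C\epsilon)^{1/s}$.

Let $\mathcal T$ be the compact family of trajectories in $X^{c+C\epsilon}$ that use $u^\circ$ on $[T-\delta,T]$ and end in $E_\delta$. It contains $x_1$. By Lemma 2, after discarding a further volume $C\eta^{\beta_0}$, each remaining initial state can join a member of $\mathcal T$ by time $\sqrt\eta$. The resulting trajectory stays in $X^{c+C\epsilon+C\sqrt\eta}$. All the errors are bounded by a positive power of $\delta$. ∎

The endpoints in $E_\delta$ are useful because a feedback can correct small errors near them.

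**Lemma 4.** *There is $M\ge1$ such that the following holds for all small $\delta$. Let $F_\delta$ be the set of states at time $T-\delta$ that $u^\circ$ takes to $E_\delta$. There is a $U$-valued Borel feedback on $[T-\delta,T]$ under which every state within $2\delta^M$ of $F_\delta$ has a unique trajectory, and that trajectory ends in $X_T$.*

*Proof.* Let $z=z(t,x)$ be the state reached at time $T$ from $(t,x)$ under $u^\circ$. Under the control $u^\circ+\tilde u$ we have $\dot z=\Gamma(t,z)\tilde u$.

By (F1), there is $M_0\ge2$ such that the $\delta^{M_0}$-neighborhoods of the different $\Sigma_\delta$ are disjoint. When $z$ lies in the neighborhood of $\Sigma_\delta$, put $\Delta=T-t$, $B(t,z)=DH(z)\Gamma(t,z)$, and
$$G(t,z)=\int_t^T(T-t')^{6l}B(t',z)B(t',z)^\top dt',\qquad\tilde u=-\Delta^{6l}B^\top G^{-1}H(z).\tag{6}$$
Elsewhere, or if $e=0$, put $\tilde u=0$. The feedback is the saturation of $u^\circ+\tilde u$. The case $e=0$ is immediate, so assume $e\ge1$.

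In the neighborhood, $\mathcal K(z)\succeq(\delta/2)\mathrm{Id}$. Expand $B$ in time at $T$ to order $l-1$, and use the equivalence of norms on polynomials of degree less than $l$. Since $\Delta\le\delta$, this gives
$$G\succeq\big(C^{-1}\delta\Delta^{8l-1}-C\Delta^{8l+1}\big)\mathrm{Id}\succeq(2C)^{-1}\Delta^{8l}\,\mathrm{Id}.$$
Also $|G|+|\partial_zG|\le C\Delta^{6l}$. Put $\Lambda=H^\top G^{-1}H$ and $\psi=G^{-1}H$. Then
$$|\psi|^2\le C\Lambda\Delta^{-8l},\qquad|\tilde u|\le C\sqrt\Lambda\,\Delta^{2l}.$$
As long as the control is unsaturated and $z$ stays in the neighborhood,
$$\dot\Lambda=-\Delta^{6l}|B^\top\psi|^2-\psi^\top(\partial_zG\cdot\dot z)\psi\le C\Lambda^{3/2}.$$

Initially $z$ is within $C\delta^M$ of some $y\in\Sigma_\delta$, so $\sqrt\Lambda\le C\delta^{M-4l}$. Take $M=M_0+4l+1$. For small $\delta$, the differential inequality shows that $\Lambda$ at most doubles. Hence $|\tilde u|$ and $|z-y|$ remain $O(\delta^{M_0+1})$. Since $u^\circ=O(\delta)$, neither saturation nor exit from the neighborhood occurs.

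The feedback is smooth near this trajectory for $t<T$, which gives uniqueness. Finally, $|H(z)|^2\le|G|\Lambda\to0$ as $t\to T$. So $x(T)=z(T)$ lies in $H^{-1}(0)$ at distance less than $\delta$ from $y$, and therefore in $\Sigma\subset X_T$. ∎

## III. Numerical Implementation

We now recall the relaxations of [1], extract a smooth feedback from their solutions, and combine it with the results of Section II.

### A. Approximating Problems

Write $\mathcal L_fv=\partial_tv+f\cdot\nabla v$ and $\mathcal L_gv=g^\top\nabla v$. For a list of polynomials $h$, let $Q_{2k}(h)$ consist of the sums $s_0+\sum s_ih_i$ in which the $s_i$ are sums of squares and each term has degree at most $2k$. Identify truncated moment sequences with linear functionals on polynomials of degree at most $2k$. The relaxation $P_k$ of [1] is
$$\begin{aligned}\sup\ &\langle\mu_0,1\rangle\\ \text{s.t. }&\langle\mu_T,v(T,\cdot)\rangle=\langle\mu_0,v(0,\cdot)\rangle+\langle\mu,\mathcal L_fv\rangle+\langle\sigma^+-\sigma^-,\mathcal L_gv\rangle,\\&\sigma_j^++\sigma_j^-+\hat\sigma_j=\mu\quad(1\le j\le m),\qquad\mu_0+\hat\mu_0=\lambda|_X.\end{aligned}\tag{7}$$
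The first constraint is Liouville's equation. It is imposed for every polynomial $v$ such that $v$, $\mathcal L_fv$ and $\mathcal L_gv$ have degree at most $2k$. In addition:

- $\mu$, $\sigma_j^\pm$ and $\hat\sigma_j$ are nonnegative on $Q_{2k}(t(T-t),h_X)$;
- $\mu_0$ and $\hat\mu_0$ are nonnegative on $Q_{2k}(h_X)$;
- $\mu_T$ is nonnegative on $Q_{2k}(h_T)$.

The dual $D_k$ minimizes $\int_Xw\,d\lambda$ over polynomials $(v,w,p)$ with certificates, in the same cones, of
$$\mathcal L_fv+\textstyle\sum_jp_j\le0,\quad p\ge\pm\mathcal L_gv,\quad w\ge0,\quad w\ge v(0,\cdot)+1,\quad v(T,\cdot)\ge0.$$
The optimal values $p_k^*$ and $d_k^*$ agree, and every feasible $w$ satisfies $w\ge\mathbf 1_{\mathcal X^*}$ on $X$ [1, Theorems 4 and 5].

We also use (7) with *altered data*. This means a horizon $T'\in[T/2,T]$, a bounding set $X^c$ with $|c|\le1/4$, and a target that is a finite union of pieces. Each piece is described by polynomials of uniformly bounded degree and coefficients, including a ball constraint centered at $0$ of radius at most $R$. The functional $\mu_T$ is then a sum with one term per piece.

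The optimal value is at least the volume of the corresponding BRS. Indeed, the occupation measures of a measurable selection of admissible trajectories are feasible, as in [2, Theorem 1].

To extract a controller, fix a box $\Pi$ whose interior contains $[0,T]\times\Omega$. Let $\mathsf B$ be the tensor Bernstein operator on $\Pi$, or on its spatial factor, of degree $d=\lfloor k/(4n+4)\rfloor$ in each variable. Let $L$ be a Lipschitz constant of $x\mapsto f+gv$ on the unit neighborhood of $\Pi$, valid for all $v\in U$. Put
$$\omega=k^{-1/4},\qquad\varepsilon=\omega^{1/(n+4)},\qquad\bar t=\omega+t\,(T'-2\omega)/T'.$$
Choose a smooth $\chi$ supported in $(-1,1)$ with $\int\chi^2=1$. Choose a smooth nonincreasing $\vartheta\ge0$ that vanishes on $[1,\infty)$, with $\int_{\mathbb R^n}\vartheta(|x|^2)^2dx=1$. Define
$$\chi_t(t')=\omega^{-1}\chi\big((t'-\bar t)/\omega\big)^2,\qquad K_t(x)=\varepsilon^{-n}\vartheta\big(e^{-2Lt}|x|^2/\varepsilon^2\big)^2.$$
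With $\phi_{t,x}(t',y)=\chi_t(t')K_t(x-y)$ and a sufficiently large constant $C_0$, set
$$\rho=\langle\mu,\mathsf B\phi_{t,x}\rangle,\qquad q=\langle\sigma^+-\sigma^-,\mathsf B\phi_{t,x}\rangle,\qquad u(t,x)=\frac{q}{\rho+C_0\varepsilon^2(1+t)}.\tag{8}$$

### B. Convergence of Approximating Problems

We first analyze (8) with a tolerance, which Section II will then remove.

**Lemma 5.** *Let $k$ be large, and take a feasible point of (7), with original or altered data, of value $p$. Then (8) is smooth and $U$-valued. There is a set of initial states of volume at least $p-C\varepsilon$ whose closed-loop trajectories stay in $X^{c+C\varepsilon}$ and end where all the constraints of some target piece are at least $-C\varepsilon$. The constants do not depend on $c$, $T'$ or the number of pieces.*

*Proof. Step 1: passing to measures.* Testing (7) with $1$ and $t$ shows that all masses are bounded. The cones contain those generated by $R^2-|x|^2$ and, where time is present, by $t(T-t)$.

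A Bernstein basis polynomial is a square times a product of distinct facet polynomials of $\Pi$. There are finitely many such products, and they are positive on $[0,T]\times\Omega$. By Putinar's theorem [22], they have certificates of a fixed degree. So for large $k$, all the functionals are nonnegative on basis polynomials of degree at most $3d$ in each variable. Their value on a polynomial of such degree is thus bounded by their mass times its largest absolute Bernstein coefficient.

The formula $\int\phi\,d\bar\mu=\langle\mu,\mathsf B\phi\rangle$ now defines a nonnegative atomic measure. Define $\bar\mu_0$, $\bar\mu_T$ and $\bar\sigma=\bar\sigma^+-\bar\sigma^-$ in the same way. Then $|\bar\sigma_j|\le\bar\mu$, so $|q_j|\le\rho$, and (8) is smooth and $U$-valued.

On $[0,1]$, differentiation, multiplication by the variable, and degree elevation replace Bernstein coefficients $c_j$ respectively by
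$$d(c_{j+1}-c_j),\qquad\tfrac j{d+1}c_{j-1},\qquad\tfrac j{d+1}c_{j-1}+\big(1-\tfrac j{d+1}\big)c_j.$$
It follows that, for a fixed polynomial $F$:

- $F\,\mathsf B\phi-\mathsf B(F\phi)$ has coefficients $O(\|\phi\|_{C^1}/k)$;
- $F\,\partial_i\mathsf Bv-\mathsf B(F\partial_iv)$ has coefficients $O(\|v\|_{C^2}/k)$.

The usual Bernstein error estimate gives the latter bound also for $(\mathsf Bv)(t,\cdot)-\mathsf B(v(t,\cdot))$. Testing (7) with $\mathsf Bv$, we conclude that the barred measures satisfy Liouville's equation for every smooth $v$, with error $O(\|v\|_{C^2}/k)$.

For smooth $\phi$, a constraint $h$ of $X^c$, and smooth $\psi\ge0$, we also have
$$\int h\phi^2d\bar\mu\ge-C\|\phi\|_{C^1}^2/k,\qquad\int\psi\,d\bar\mu_0\le\int\psi\,d\lambda+C\|\psi\|_{C^2}/k.\tag{9}$$
The second inequality follows from $\langle\hat\mu_0,\mathsf B\psi\rangle\ge0$. For the first, use $\langle\mu,h(\mathsf B\phi)^2\rangle\ge0$ and
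$$\mathsf B(\phi^2)-(\mathsf B\phi)^2=\tfrac12\sum_{\xi,\xi'}(\phi(\xi)-\phi(\xi'))^2\,b_\xi b_{\xi'},$$
where $b_\xi$ is the basis polynomial at the node $\xi$. Expanding $h$ in a Bernstein basis gives $|\langle\mu,hb_\xi b_{\xi'}\rangle|\le C\langle\mu,b_\xi b_{\xi'}\rangle$. Moreover, $\sum|\xi-\xi'|^2b_\xi b_{\xi'}$ is $1/d$ times a fixed quadratic. This bounds $\langle\mu,h\mathsf B(\phi^2)\rangle$ from below, and the coefficient estimate above finishes the proof of (9). The same argument applies to each target piece, with an error proportional to its mass.

*Step 2: smoothing in time.* Let $\pi_t$ be the spatial marginal of $\chi_t\bar\mu$. The spatial marginal of $\chi_t\bar\sigma$ is $\hat u_t\pi_t$ for some $U$-valued function $\hat u_t$. We claim that, with errors $O(\omega\|\psi\|_{C^2})$,
$$\frac d{dt}\int\psi\,d\pi_t\approx\int\nabla\psi\cdot\big(f(t,y)+g(t,y)\hat u_t(y)\big)\,d\pi_t,\tag{10}$$
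$$\int\psi\,d\pi_0\approx\int\psi\,d\bar\mu_0,\qquad\int\psi\,d\pi_{T'}\approx\int\psi\,d\bar\mu_T.\tag{11}$$

Testing Liouville's equation with a primitive of $\chi_t$ shows that $\pi_t$ has mass $p+O(\omega)$. Testing with $\chi_t(t')\psi(y)$ gives (10), because $\omega^{-3}/k=\omega$, $d\bar t/dt=1+O(\omega)$, and $|t'-t|\le2\omega$ on the support.

Next let $\iota(t')=\int_{t'}^\infty\chi_0$. Testing with $\int_0^{t'}\iota$ gives $\int\iota\,d\bar\mu=O(\omega)$. Testing with $\iota\psi$ then gives the first part of (11). The second part is symmetric.

*Step 3: smoothing in space.* We have $\rho=K_t*\pi_t$ and $q=K_t*(\hat u_t\pi_t)$. For $v\in U$ write $F_v=f+gv$. Since $\vartheta^2$ is nonincreasing and $(x-y)\cdot(F_v(t,x)-F_v(t,y))\le L|x-y|^2$,
$$\partial_tK_t(x-y)+\nabla K_t(x-y)\cdot\big(F_v(t,x)-F_v(t,y)\big)\ge0.$$
Take $v=\hat u_t(y)$ and integrate against $\pi_t$. Applying (10) with $\psi=K_t(x-\cdot)$, for which $\omega\|\psi\|_{C^2}\le C\varepsilon^2$, gives
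$$\mathcal L_f\rho+\textstyle\sum_jg_j\cdot\nabla q_j\ge-C\varepsilon^2.$$

Let $\bar\rho$ be the denominator in (8). For large $C_0$, we obtain $\partial_t\bar\rho+\operatorname{div}(\bar\rho(f+gu))\ge-C\bar\rho$ on $[0,T']\times\Omega$. By the Jacobian formula, the closed-loop flow $\varphi_t$ satisfies
$$\int_S\bar\rho(0,x)\,dx\le C\int_{\varphi_t(S)}\bar\rho(t,x)\,dx\tag{12}$$
for every Borel set $S$ whose trajectories stay in $\Omega$ up to time $t$.

Now apply (9) to the smooth square roots of the kernels, and use (11). For a large constant $C_1$, we obtain:

1. $\bar\rho(t,x)\le C\varepsilon^2$ if $x\notin X^{c+C_1\varepsilon}$. In this case one constraint is at most $-\varepsilon$ on the whole support of the kernel.
2. $\bar\rho(T',x)\le C\varepsilon^2$ if every target piece has a constraint below $-C_1\varepsilon$ at $x$.
3. $\rho(0,\cdot)\le1+C\varepsilon^2$ and $\int\rho(0,\cdot)\,d\lambda=p+O(\omega)$.

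*Step 4: bounding the failures.* Partition $[0,T']$ into $O(1/\varepsilon)$ intervals of length at most $\varepsilon$. Say that a trajectory fails at the first partition time at which the condition in item 1 or item 2 holds. Until then it stays in $X^{c+C\varepsilon}\subset\Omega$.

By (12), the states that fail at any one time have $\rho(0,\cdot)$-mass $O(\varepsilon^2)$. At time $0$ this follows directly from item 1, as $\rho$ has bounded support. The states that never fail thus have mass at least $p-C\varepsilon$. By item 3, their volume is at least $p-C\varepsilon$. ∎

The next theorem makes [1, Theorems 6 and 7] quantitative, with no change to the programs.

**Theorem 2.** *Let $w_k$ be feasible for $D_k$, with objective at most $d_k^*+1/k$, and let $\mathcal X_k=\{x\in X:w_k(x)\ge1\}$. There is $\alpha>0$ such that, for all large $k$,*
$$\lambda(\mathcal X_k\setminus\mathcal X^*)\le\|w_k-\mathbf 1_{\mathcal X^*}\|_{L^1(X)}\le V(k^{-\alpha})-V(0)+k^{-\alpha}.$$

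*Proof.* By compactness and (F1), the set $\{x:h_{T_i}(x)\ge-C\varepsilon\ \forall i\}$ lies within $\delta=\varepsilon^{\beta_1}$ of $X_T$, for some $\beta_1>0$. Apply Lemma 5 to any feasible point of $P_k$, and then Theorem 1 with $c=C\varepsilon$. This gives
$$d_k^*=p_k^*\le V(C\varepsilon+\delta^\beta)+\delta^\beta+C\varepsilon.$$
Both $\varepsilon$ and $\delta$ are negative powers of $k$. The claim follows because $w_k\ge\mathbf 1_{\mathcal X_k}\ge\mathbf 1_{\mathcal X^*}$ on $X$. ∎

Finally, we define the controller $u_k$. With $M$ from Lemma 4, choose $\delta$ by $\delta^M=\varepsilon^{1/3}$.

1. Cover $F_\delta$ by balls of radius $\delta^M$ centered in $F_\delta$. At most $O(k^{1/12})$ balls are needed. Describe each by its quadratic inequality and the redundant constraint $R^2-|x|^2\ge0$.
2. Solve (7), to within $1/k$ of the optimum, with horizon $T-\delta$, bounding set $X^{-\sqrt\delta}$, and these balls as target pieces.
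3. Let $u_k$ be (8) on $[0,T-\delta)$, and the feedback of Lemma 4 on $[T-\delta,T]$.

**Theorem 3.** *There is $\alpha>0$ such that, for all large $k$, the feedback $u_k$ is $U$-valued and has the following property. There is a set $\mathcal S_k\subset\mathcal X^*$ with*
$$\lambda(\mathcal X^*\setminus\mathcal S_k)\le V(0)-V(-k^{-\alpha})+k^{-\alpha}$$
*from each point of which the closed loop has a unique Carathéodory solution. This solution stays in $X$ and ends in $X_T$.*

*Proof.* Apply Theorem 1 with $c=-\sqrt\delta-\delta^\beta$. The states that can reach $F_\delta$ at time $T-\delta$ while staying in $X^{-\sqrt\delta}$ have volume at least $V(c)-\delta^\beta$. The optimal value in step 2 is therefore at least this large.

Lemma 5 gives a set $\mathcal S_k$ of volume at least $V(c)-\delta^\beta-C\varepsilon$. Its trajectories are unique on $[0,T-\delta]$ and stay in $X^{-\sqrt\delta+C\varepsilon}$. At time $T-\delta$, their squared distance from one of the centers is at most $\delta^{2M}+C\varepsilon\le4\delta^{2M}$.

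By Lemma 4, they continue uniquely and end in $X_T$. They move by at most $C\delta$ during this last phase. Since $-\sqrt\delta+C\varepsilon+C\delta\le0$ for large $k$, they stay in $X$ throughout. Hence $\mathcal S_k\subset\mathcal X^*$, and the volume bound follows. ∎

**Corollary 1.** *For large $k$ we have $\mathcal S_k\subset\mathcal X(u_k)\subset\mathcal X^*\subset\mathcal X_k$. If $X$ is noncritical, then for some $\alpha>0$,*
$$\lambda(\mathcal X_k\setminus\mathcal S_k)=O(k^{-\alpha}).$$
*If $V$ is merely continuous at $0$, then $\lambda(\mathcal X_k\setminus\mathcal S_k)\to0$. This weaker condition holds for the bounding set $X^c$ for all but countably many $c\in(-1,1)$.*

*Proof.* Add the bounds of Theorems 2 and 3. The last statement follows from the monotonicity of $V$. ∎

**Remark 2.** Theorem 3 can be vacuous for a critical bounding set. For $\dot x=u$, $X=[0,1]$ and $X_T=\{0\}$, we have $V(c)=0$ for all $c<0$, although $V(0)>0$.

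## IV. Examples

We work out the construction for three systems from [1], each with $X_T=\{0\}$. The examples are analytic, and we report no numerical experiments.

### A. Double Integrator

Let $\dot x_1=x_2$, $\dot x_2=u$, $T=1$ and $X=\{|x|\le1.6\}$. Trajectories that end at the origin satisfy $|x_1|\le1/2$ and $|x_2|\le1$, so $X$ is noncritical. The set $\mathcal X^*$ has area $2/3$, whereas the BRS of any saturated polynomial controller is a single point.

Here we may take $u^\circ=0$ and $l=2$. The target in step 1 is one small disk about the origin, and (6) becomes
$$\tilde u=-\frac{210\,x_1}{(T-t)^2}-\frac{28\,x_2}{T-t}.$$
The closed-loop solutions for $x_1$ are combinations of $(T-t)^{14}$ and $(T-t)^{15}$. By Corollary 1, the area of $\mathcal X(u_k)$ tends to $2/3$ at a polynomial rate.

### B. Brockett Integrator

Let $\dot x_1=u_1$, $\dot x_2=u_2$ and $\dot x_3=x_2u_1-x_1u_2$, with $T=1$ and $X=\{|x|\le2\}$. Trajectories that end at the origin have $|x_i|\le1$, so $X$ is noncritical.

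The linearization along $u=0$ is uncontrollable. With $u^\circ=(t-T,0)$, however, the second column of $\partial_t^2\Gamma(T,0)$ is $(0,0,-2)$. Together with the columns of $g$, it spans $\mathbb R^3$, so we may take $l=3$. The SDP steers to a small ball about a point of this reference trajectory, and (6) completes the motion.

### C. Satellite Attitude Control

The six-state satellite model of [1] is polynomial and control-affine. By Remark 1, Corollary 1 applies to it for every fixed horizon and almost every radius of a bounding ball. No knowledge of the boundary of its BRS is required.

## V. Conclusion

For a noncritical bounding set, occupation measure relaxations give closed-loop reachable sets and outer approximations that enclose the largest BRS, with a gap of volume $O(k^{-\alpha})$. This holds for every polynomial control-affine system and every compact basic semialgebraic target. The main step is Theorem 1, which bounds the volume lost by insisting on exact arrival.

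Our exponents are not explicit and may be very small, and the controller uses constants that depend on the data. Its terminal gain may be unbounded, which cannot be avoided when the target has volume zero and the BRS does not. We do not determine the best exponent in Theorem 1, and we do not obtain set-wise convergence of the controllers when $V$ has a jump from the left at $0$.
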